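# AN ELEMENTARY PROOF OF THE UNIFORM CONSISTENCY OF PINHEIRO'S SMOOTHING-SPLINES-LIKE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PINHEIRO (1991) estimates a regression function by least squares with a penalty on local first order Taylor errors. His main theorem gives almost sure uniform convergence of the estimator and its first derivatives. It assumes a design that fills a compact convex domain, a dense sieve in a fixed $C^2$ ball containing the true function, a bounded weight function, a vanishing bandwidth, and centered i.i.d. noise of finite variance, independent of the design and scaled by a bounded factor.

We give a short proof under the same assumptions. It rests on Taylor's formula, the scalar strong law of large numbers and the Bolzano–Weierstrass theorem. It uses no compactness or entropy property of a function class, no limit criterion and no interpolation inequality.

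## 1. INTRODUCTION

Consider observations $(x_n,y_n)\in\mathbb R^K\times\mathbb R$ satisfying

$$y_n=f^0(x_n)+\varepsilon_n\qquad(n=1,\dots,N),\tag{1.1}$$

with $f^0$ unknown. PINHEIRO (1991) estimates $f^0$ by minimizing, over a growing family of functions (a sieve), the criterion

$$Q_{N,h}(f)=N^{-1}\sum_{n=1}^N[y_n-f(x_n)]^2+N^{-1}\sum_{s=1}^N N_s^{-1}\sum_{n=1}^N w_{sn}(r_{sn}/h)^2,\tag{1.2}$$

in which:

1) $h>0$ is the bandwidth;

2) $r_{sn}=f(x_n)-f(x_s)-(x_n-x_s)'\nabla f(x_s)$;

3) $w_{sn}=w(\|x_n-x_s\|/h)$, where $0\le w\le\bar w<\infty$ and $w$ vanishes outside $[-1,1]$;

4) $N_s$ counts the indices $n$ with $w_{sn}>0$, and a term with $N_s=0$ is read as zero.

He also takes $w$ symmetric with integral one, which we shall not need.

His main result, formulas (2.3)–(2.4) of that paper, is strong uniform consistency for the function and its gradient when the sieve lies in a fixed $C^2$ ball. The proof follows GALLANT and WHITE (1992). It checks the conditions of an abstract consistency theorem (see GALLANT and NYCHKA (1987)) by means of a compact imbedding theorem and a uniform strong law.

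The other established approach to least squares starts from the "basic inequality", which compares the estimator with one good competitor. The cross product of the noise and the estimation error is then controlled through the entropy of the function class. See VAN DE GEER (1987, 2000), VAN DE GEER and WEGKAMP (1996) and, for a recent exposition, SEN (2026). The role of this cross product goes back at least to JENNRICH (1969).

We borrow the basic inequality and carry out the remaining work on the domain of the regressors. A finite partition of the domain disposes of the cross product. Then, if the error or its gradient stayed large somewhere, the tangent plane at that point would keep the error away from zero on a ball containing a positive fraction of the observations. This one observation treats values and derivatives together, up to the boundary.

Both devices have classical origins. Replacing Lipschitz functions by step functions is the first step in the entropy bounds of KOLMOGOROV and TIKHOMIROV (1959). Controlling a first derivative by Taylor's formula and a bound on the second is the idea behind Landau's inequality. Our contribution is the short proof obtained by using them directly.

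Section 2 states the theorem and deduces it from two lemmas, which are proved in Appendices A and B. Section 3 compares the argument with the earlier ones. Appendices C and D contain complements that the proof does not use.

## 2. CONSISTENCY

For functions on a set $\mathcal X\subset\mathbb R^K$, write $\|f\|_\infty=\sup_{\mathcal X}|f|$ and

$$\|f\|_I=\max_{|\lambda|\le1}\|D^\lambda f\|_\infty,\qquad \|f\|_{II}=\max_{|\lambda|\le2}\|D^\lambda f\|_\infty .$$

The space $C^2(\mathcal X)$ consists of the functions whose derivatives of order at most two are uniformly continuous on the interior of $\mathcal X$, extended to the boundary by continuity. We keep Pinheiro's assumptions and their numbering.

**Assumption (A1):** The regressors, fixed or random, take values in $\mathcal X$. Almost surely, their empirical distribution $\mu_N$ converges weakly to a probability distribution $\mu$ with support $\mathcal X$.

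**Assumption (A2):** $\mathcal X$ is compact and convex, with nonempty interior.

**Assumption (A3):** $f^0$ belongs to $\mathcal F=\{f\in C^2(\mathcal X):\|f\|_{II}<B\}$, where $0<B<\infty$.

**Assumption (A4):** The noise sequence $\{e_n\}$ of (A5) is independent of the sequence $\{x_n\}$.

**Assumption (A5):** $\varepsilon_n=l(x_n)e_n$, where $l$ is measurable, $|l|\le L<\infty$, and the $e_n$ are i.i.d. with mean zero and variance $\sigma^2<\infty$.

Three conventions of the source are made explicit here. The domain has an interior, so that the derivatives are defined. The independence in (A4) concerns $e_n$, and $\bar w$ is finite. The last two are both used in Pinheiro's Appendix B, and our Appendix D shows that the theorem fails without them.

**Theorem 2.1:** *Assume (A1)–(A5), and let $Q_{N,h}$ be given by (1.2) and items 1)–4). Let $\mathcal F_N\subset\mathcal F$, $h_N>0$, $\eta_N\ge0$ and $\hat f_N\in\mathcal F_N$, all possibly dependent on the data, satisfy*

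$$Q_{N,h_N}(\hat f_N)\le\inf_{f\in\mathcal F_N}Q_{N,h_N}(f)+\eta_N .$$

*Suppose that, almost surely, $h_N\to0$, $\eta_N\to0$ and $\inf_{f\in\mathcal F_N}\|f-f^0\|_\infty\to0$. Then*

$$\lim_{N\to\infty}\|\hat f_N-f^0\|_I=0\quad\text{almost surely.}$$

Pinheiro's theorem is the case in which $\eta_N=0$ and the $\mathcal F_N$ increase with a union that is $\|\cdot\|_I$-dense in $\mathcal F$. Such a sieve satisfies our approximation condition, since $\|\cdot\|_\infty\le\|\cdot\|_I$.

We quote two facts from probability.

(F1) If real random variables $\xi_n$ are uncorrelated, with mean zero and uniformly bounded variances, then $N^{-1}\sum_{n\le N}\xi_n\to0$ almost surely. This is Rajchman's strong law (CHUNG (1974, Theorem 5.1.2)).

(F2) If $\mu_N\to\mu$ weakly and $U$ is open, then $\liminf\mu_N(U)\ge\mu(U)$ (BILLINGSLEY (1999, Theorem 2.1)).

By (A1), (F2) and the definition of the support, almost surely

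$$\liminf_{N\to\infty}\mu_N(U)>0\quad\text{for every open ball $U$ centered in }\mathcal X.\tag{2.1}$$

Put $\mathcal U=\{u\in C^2(\mathcal X):\|u\|_{II}\le2B\}$ and $M=2KB$. The set $\mathcal U$ contains $\mathcal F$ and all differences of two elements of $\mathcal F$. For $u\in\mathcal U$, the Euclidean norm of the gradient and the operator norm of the Hessian are at most $M$. Since $\mathcal X$ is convex, Taylor's formula gives, for all $x,z\in\mathcal X$,

$$\|u\|_I\le M,\qquad |u(x)-u(z)|\le M\|x-z\|,\tag{2.2a}$$

$$|u(x)-u(z)-(x-z)'\nabla u(z)|\le M\|x-z\|^2.\tag{2.2b}$$

Finally, write

$$\|u\|_N^2=N^{-1}\sum_{n=1}^Nu(x_n)^2,\qquad\langle\varepsilon,u\rangle_N=N^{-1}\sum_{n=1}^N\varepsilon_nu(x_n).$$

**Lemma 2.2:** *Assume (A2), (A4) and (A5), with regressors in $\mathcal X$. On a single event of probability one, $\langle\varepsilon,u_N\rangle_N\to0$ for every sequence $u_N\in\mathcal U$.* (Proof: Appendix A.)

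**Lemma 2.3:** *Assume (A2), and let $\{x_n\}$ be a sequence in $\mathcal X$ satisfying (2.1). If $u_N\in\mathcal U$ and $\|u_N\|_N\to0$, then $\|u_N\|_I\to0$.* (Proof: Appendix B.)

**Proof of Theorem 2.1:** Fix an outcome for which (2.1), the conclusion of Lemma 2.2 and the three assumed limits hold. Choose $f_N\in\mathcal F_N$ with $\|f_N-f^0\|_\infty\to0$.

If $w_{sn}>0$, then $\|x_n-x_s\|\le h$, so (2.2b) gives $|r_{sn}/h|\le Mh$ for every $f\in\mathcal F$. The second term of (1.2) therefore lies between $0$ and $\bar wM^2h^2$.

Now expand the squares in $Q_{N,h_N}(\hat f_N)\le Q_{N,h_N}(f_N)+\eta_N$ and cancel $N^{-1}\sum\varepsilon_n^2$. This yields the basic inequality

$$\|\hat f_N-f^0\|_N^2\le\|f_N-f^0\|_N^2+2\langle\varepsilon,\hat f_N-f_N\rangle_N+\bar wM^2h_N^2+\eta_N.\tag{2.3}$$

The second term on the right tends to zero by Lemma 2.2, and the other three by hypothesis. Lemma 2.3, applied to $u_N=\hat f_N-f^0$, finishes the proof. ∎

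The particular sieve considered in the source consists of polynomials times a fixed positive function $\phi$, such as the normal density. The next lemma covers this example, with $\phi$ twice continuously differentiable and all monomials admitted.

**Lemma 2.4:** *Assume (A2), let $\phi\in C^2(\mathcal X)$ be strictly positive, and let $\mathcal P_p$ be the set of products $P\phi$ with $P$ a polynomial of degree at most $p$. Then $\bigcup_p(\mathcal P_p\cap\mathcal F)$ is $\|\cdot\|_{II}$-dense in $\mathcal F$.* (Proof: Appendix C.)

Thus $\mathcal F_N=\mathcal P_{p_N}\cap\mathcal F$ meets the approximation condition of Theorem 2.1 whenever $p_N\to\infty$ almost surely.

## 3. A COMPARISON WITH OTHER PROOFS

The original is the only earlier proof we know for this particular estimator. The shortest alternative we know adapts the standard least squares argument. It starts from (2.3), covers the function class by finitely many small balls to handle the noise, and then strengthens the norm by compactness or interpolation. The three proofs compare as follows.

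| Task | PINHEIRO (1991) | Standard least squares argument | This paper |
|---|---|---|---|
| Using minimality | Abstract sieve theorem and a limit criterion | Basic inequality | Basic inequality |
| Size of the function class | Compact imbedding of $C^2$ in $C^1$ | Arzelà–Ascoli theorem or an entropy bound | Not needed |
| Noise | Uniform strong law with a dominating function | Strong law over a finite net of functions | Strong law on cells of $\mathcal X$, through (a.1) |
| Passing to the norm $\Vert\cdot\Vert_I$ | Identification in $L^2(\mu)$ and compactness | Passage to $L^2(\mu)$ or the supremum norm, then compactness or interpolation | One tangent plane, through (b.1) |

The results we omit are not proved again inside the lemmas. Appendix A constructs no net of functions, because the cross product is linear and can be bounded cell by cell. Appendix B extracts no convergent subsequence of the $u_N$. It needs only a convergent subsequence in $\mathbb R^{2K+1}$.

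For related work on uniform convergence and derivative estimation by least squares, in other settings, see GUSTAFSON *et al* (2018), LIM (2024) and PENG (2026). The last of these obtains rates in the supremum norm under stronger conditions on the design and the noise.

## 4. CONCLUDING REMARKS

The limit distribution $\mu$ enters the proof only through (2.1). The theorem therefore holds for any design in $\mathcal X$ satisfying (2.1) almost surely, even if $\mu_N$, and with it the criterion, fails to converge. Likewise, smoothness enters only through (2.2), which is preserved by $\|\cdot\|_I$-limits. The sieve may therefore be taken in the $\|\cdot\|_I$-closure of $\mathcal F$.

As in the source, the theorem concerns estimators that respect the bound $B$. Pinheiro's computational procedure drops that constraint, and we make no claim about the unconstrained minimizer.

## APPENDIX A

### Proof of Lemma 2.2

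For each integer $m\ge1$, use a grid to fix a finite partition $\Pi_m$ of $\mathcal X$ into nonempty Borel cells of diameter at most $1/m$. Choose a point $z_A$ in each cell $A$.

By (A4) and (A5), the variables $1_A(x_n)l(x_n)e_n$ have mean zero, are uncorrelated and have variances at most $L^2\sigma^2$. Apply (F1) to them, for each of the countably many cells, and also to $|e_n|-E|e_1|$. On one event of probability one,

$$\langle\varepsilon,1_A\rangle_N\to0\ \text{ for every cell }A,\qquad\limsup_{N\to\infty}N^{-1}\sum_{n=1}^N|\varepsilon_n|\le L\sigma .$$

Let $u\in\mathcal U$. By (2.2a), replacing $u$ on each $A\in\Pi_m$ by the constant $u(z_A)$ changes it by at most $M/m$, and $|u(z_A)|\le M$. Hence

$$|\langle\varepsilon,u\rangle_N|\le M\sum_{A\in\Pi_m}|\langle\varepsilon,1_A\rangle_N|+\frac Mm\,N^{-1}\sum_{n=1}^N|\varepsilon_n|.\tag{a.1}$$

The right side does not depend on $u$, and on the event above its upper limit is at most $ML\sigma/m$. Since $m$ is arbitrary, the lemma follows. ∎

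## APPENDIX B

### Proof of Lemma 2.3

Suppose that $\|u_N\|_I\not\to0$. Along a subsequence there are then points $z_N\in\mathcal X$ at which the vectors $(u_N(z_N),\nabla u_N(z_N))$ stay away from zero. The points and the vectors are bounded, so along a further subsequence

$$z_N\to z\in\mathcal X,\qquad(u_N(z_N),\nabla u_N(z_N))\to(\alpha,\beta)\ne(0,0).$$

By (2.2b), for all $x\in\mathcal X$,

$$|u_N(x)|\ge|u_N(z_N)+(x-z_N)'\nabla u_N(z_N)|-M\|x-z_N\|^2.\tag{b.1}$$

Since $\mathcal X$ is bounded, the right side converges uniformly on $\mathcal X$ to the continuous function

$$\psi(x)=|\alpha+(x-z)'\beta|-M\|x-z\|^2 .$$

This function is positive somewhere in $\mathcal X$. If $\alpha\ne0$, it is positive at $z$. If $\alpha=0$, then $\beta\neq0$, and some $v\in\mathcal X$ has $(v-z)'\beta\ne0$ because $\mathcal X$ lies in no hyperplane. For small $t>0$, the point $z+t(v-z)$ belongs to $\mathcal X$ by convexity, and $\psi$ takes there the value $t|(v-z)'\beta|-Mt^2\|v-z\|^2>0$.

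Consequently there are $c>0$ and an open ball $U$ centered in $\mathcal X$ with $\psi\ge2c$ on $U\cap\mathcal X$. For all large $N$ in the subsequence, (b.1) gives $|u_N|\ge c$ on $U\cap\mathcal X$, and so

$$\|u_N\|_N^2\ge c^2\mu_N(U).$$

By (2.1), this contradicts $\|u_N\|_N\to0$. ∎

## APPENDIX C

### Proof of Lemma 2.4

We use the Weierstrass theorem with derivatives: a $C^2$ function on an open subset of $\mathbb R^K$ can be approximated by polynomials, uniformly on any given compact subset, together with its derivatives of order at most two (NARASIMHAN (1968, ch. 1)).

Let $f\in\mathcal F$, put $g=f/\phi$, and fix an interior point $a$ of $\mathcal X$. For $0<t<1$, the map $x\mapsto a+t(x-a)$ sends $\mathcal X$ into its interior. Hence $g_t(x)=g(a+t(x-a))$ is $C^2$ on a neighborhood of $\mathcal X$. By uniform continuity of $g$ and its derivatives, $\|g_t-g\|_{II}\to0$ as $t\uparrow1$.

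Applying the Weierstrass theorem to the $g_t$, we obtain polynomials $P_j$ with $\|P_j-g\|_{II}\to0$. The product rule gives

$$\|P_j\phi-f\|_{II}\le4\|\phi\|_{II}\|P_j-g\|_{II}\to0 .$$

Since $\|f\|_{II}<B$ strictly, $P_j\phi\in\mathcal F$ for all large $j$. ∎

## APPENDIX D

### The conventions on the noise and on the weight function are needed

(i) The source words (A4) as independence of the residuals and the regressors. This would not suffice if it referred to $\varepsilon_n$ instead of $e_n$. Let the $x_n$ be i.i.d. uniform on $[-1,1]$, let $\xi$ be an independent fair sign, and put $l(x)=\operatorname{sign}x$ and $e_n=\xi\,l(x_n)$. The $e_n$ are i.i.d. fair signs, and $\varepsilon_n=\xi$ is independent of the regressors. With $f^0=0$, $B=2$ and $\mathcal F_N=\mathcal F$, the constant $\xi$ minimizes (1.2) for every $N$, so consistency fails.

(ii) Integrability of $w$ cannot replace boundedness. Take $\mathcal X=[0,1]$, $f^0(x)=x^2/2$, $B=2$, no noise, and an equidistributed sequence of distinct rational $x_n$. Let $\mathcal F_N$ consist of the first $N$ terms of a sequence that is $\|\cdot\|_I$-dense in $\mathcal F$ and starts with $0$. Choose $h_N\to0$ larger than every gap $\delta$ between neighboring points among $x_1,\dots,x_N$, with $h_N/h_{N'}$ irrational for $N\ne N'$.

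The finite sets of numbers $\pm\delta/h_N$ are disjoint for different $N$. We may therefore reset a given weight function to any value $W_N>0$ on the $N$-th set without changing its symmetry, support or integral. Since $Q_{N,h_N}(\hat f_N)\le Q_{N,h_N}(0)\le1$, neighboring points satisfy $|r_{sn}|\le Nh_NW_N^{-1/2}$ for $f=\hat f_N$. Moreover,

$$r_{sn}+r_{ns}=(x_n-x_s)[\hat f_N'(x_n)-\hat f_N'(x_s)].$$

If $W_N$ is large enough, the derivatives at neighboring points thus differ by at most $N^{-2}$. Then $|\hat f_N'(x_1)-\hat f_N'(x_2)|\le1/N$, whereas the true derivatives differ by $x_1-x_2\ne0$. Consistency fails again.

## REFERENCES

BILLINGSLEY, P. (1999) *Convergence of Probability Measures*, 2nd ed., New York: Wiley.

CHUNG, K. L. (1974) *A Course in Probability Theory*, 2nd ed., New York: Academic Press.

GALLANT, A. R. and D. W. NYCHKA (1987) "Semi-Nonparametric Maximum Likelihood Estimation", *Econometrica*, 55, p.363-390.

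GALLANT, A. R. and H. WHITE (1992) "On Learning the Derivatives of an Unknown Mapping with Multilayer Feedforward Networks", *Neural Networks*, 5, p.129-138 (discussion paper, 1989).

GUSTAFSON, A., M. HIRN, K. MOHAMMED, H. NARAYANAN and J. XU (2018) "Structural Risk Minimization for $C^{1,1}(\mathbb R^d)$ Regression", arXiv:1803.10884.

JENNRICH, R. I. (1969) "Asymptotic Properties of Non-Linear Least Squares Estimators", *Annals of Mathematical Statistics*, 40, p.633-643.

KOLMOGOROV, A. N. and V. M. TIKHOMIROV (1959) "ε-Entropy and ε-Capacity of Sets in Function Spaces", *Uspekhi Matematicheskikh Nauk*, 14(2), p.3-86.

LIM, E. (2024) "Estimating a Function and Its Derivatives Under a Smoothness Condition", *Mathematics of Operations Research*, doi:10.1287/moor.2020.0161.

NARASIMHAN, R. (1968) *Analysis on Real and Complex Manifolds*, Amsterdam: North-Holland.

PENG, J. (2026) "Sup-Norm Convergence Rates of Nonparametric Least Squares Estimators via Local Perturbations", arXiv:2612.09358.

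PINHEIRO, M. R. (1991) "A Smoothing-Splines-Like Estimator for Nonparametric Regression with a Linear Generalized Least Squares Interpretation", Working Paper 170, Faculdade de Economia, Universidade Nova de Lisboa.

SEN, B. (2026) "A Gentle Introduction to Empirical Process Theory and Applications", revised lecture notes, arXiv:2612.41836.

VAN DE GEER, S. (1987) "A New Approach to Least-Squares Estimation, with Applications", *Annals of Statistics*, 15, p.587-602.

VAN DE GEER, S. (2000) *Empirical Processes in M-Estimation*, Cambridge: Cambridge University Press.

VAN DE GEER, S. and M. WEGKAMP (1996) "Consistency for the Least Squares Estimator in Nonparametric Regression", *Annals of Statistics*, 24, p.2513-2523.
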